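# A Logarithmic Round Algorithm and a Polynomial Lower Bound for Solving Multi-linear and Convex Programs by Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization, over a known polytope, of a sum of $p$ convex 1-Lipschitz functions on $[-1,1]^g$, each known only to its own block. An example is the maximization of a Nash product when the players' utilities are private. A decomposition method alternates between a master computation and a round of replies from the blocks. We show that the number of rounds needed changes sharply between $g=2$ and $g=3$. For $g=2$, error $\epsilon$ is reached in $\lceil\log_2(4p/\epsilon)\rceil$ rounds, each solving one linear program with $O(\log^2(p/\epsilon))$ added columns per block. For $g=3$, no method reaches error $1/p$ in $p^{1/40}$ rounds if the blocks send at most $p^{41/40}$ bits in total. For fixed $g\ge22$, no method does so in $p^{1/3-7/g}$ rounds with $p^2$ bits. The lower bounds hold for large $p$. They allow randomization, arbitrary questions and unlimited computation, and they hold for multi-linear programs with polynomially many affine constraints.

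**Keywords:** Nash bargaining, multi-linear objective function, linear programming, decomposition, round complexity

## 1 Introduction

This paper concerns problems of the form

$$
\min\ F(z):=\sum_{i=1}^p f_i(z_i)\qquad\text{s.t.}\quad z=(z_1,\dots,z_p)\in\mathcal Z:=\{Dx+d:\ Ax\le b,\ x\ge0\}.\tag{1}
$$

Here $\mathcal Z\subseteq([-1,1]^g)^p$ is nonempty, and each $f_i:[-1,1]^g\to[-1,1]$ is convex and 1-Lipschitz in the maximum norm $\|\cdot\|$. Other bounds are handled by scaling. A point of $\mathcal Z$ is *$\epsilon$-optimal* if its value is within $\epsilon$ of the minimum.

If $f_i=-\log u_i$ with $u_i$ concave and piecewise linear, then (1) maximizes $\prod_i y_i$ subject to the affine constraints that express $y_i\le u_i(z_i)$. Charkhgard, Savelsbergh and Talebian [5] call such a problem a *positive multi-linear program with affine constraints* (PMP-A). Following Vazirani [20], they argue that it should be solved by a short sequence of linear programs (LPs), because LP solvers are much faster than general convex solvers. They claim that $O(p^3)$ LPs suffice. The journal version [6] claims optimality only for $p=2$, and we use no result of either paper. We take up their underlying question: which convex programs can be solved with few LPs, and what limits the approach?

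An LP-based method learns about the nonlinear terms, solves a master problem, and repeats. We model this as follows. The *master* knows $\mathcal Z$, and *block* $i$ knows $f_i$. In each *round*, the master sends a question to every block and prescribes the length of the reply, possibly zero. The blocks then reply simultaneously. A reply may be any function of the block's own $f_i$, its question and the earlier rounds. At the end, the master outputs a point of $\mathcal Z$.

We call this a *decomposition method*. Questions, computation and shared randomness are free. Only the rounds and the bits in the replies are counted. Some limit on the bits is necessary, since otherwise each block could describe its whole function in one round.

Our main contribution is to locate the value of $g$ at which few rounds and nearly linear communication stop being enough.

- **Two variables (Theorem 4).** For $g\le2$, an $\epsilon$-optimal point is found in $\lceil\log_2(4p/\epsilon)\rceil$ rounds. In each round, the master solves one LP and each block sends $O(\log^3(p/\epsilon))$ bits.
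- **Three or more variables (Theorem 9).** Let $\epsilon=1/p$ and let $p$ be large. For $g\ge3$, every method that uses at most $p^{41/40}$ bits needs more than $p^{1/40}$ rounds. For fixed $g\ge22$, every method that uses at most $p^2$ bits needs more than $p^{1/3-7/g}$ rounds.

The lower bounds apply to Benders and Dantzig–Wolfe decomposition, bundle methods and proximal splitting, with any stabilization (Corollary 10).

The closest earlier algorithms are the following. For $g=1$, Hochbaum and Shanthikumar [11] use logarithmically many LPs whose size grows with the subdeterminants of the constraint matrix. Chubanov [7] gives a polynomial LP-based method for arbitrary matrices. Polyhedral approximation of the terms one by one is studied in [4, 13]. For second-order cones, a single small LP suffices [3], but that construction relies on the symmetry of the cone. For general terms with few variables, Dong et al. [9] need a nearly linear number of subgradients, requested sequentially. For fixed $g$, path following with self-concordant barriers [15, 19] needs about $\sqrt p$ rounds of real-valued replies, up to logarithmic factors. We know of no earlier polylogarithmic bound for general bivariate terms with nearly linear communication.

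Polynomial lower bounds on rounds are known when the unknown functions have many variables [1, 14]. Trade-offs between rounds and communication are known for LPs of fixed total dimension [2]. We know of no earlier polynomial bound when the coupling is public and every unknown function has a fixed number of variables.

Section 2 describes game-theoretic instances of (1). Section 3 gives the algorithm, and Section 4 proves the lower bounds. Section 5 lists further applications, and Section 6 concludes.

## 2 Programs with private terms arising in game theory

### 2.1 Bargaining problems

A mediator knows the set $\mathcal Z$ of possible agreements. Player $i$ cares about $g$ attributes $z_i$ of the agreement and has a private concave utility $u_i$, measured from the disagreement point. The Nash solution maximizes $\prod_i u_i(z_i)$.

Suppose that each $u_i$ is 1-Lipschitz with values in $[1,2]$. Then $f_i=-\log u_i$ satisfies our assumptions, and an $\epsilon$-optimal point attains at least $e^{-\epsilon}$ times the largest Nash product. Thus logarithmically many rounds of short messages suffice when each player cares about two attributes. With three attributes, polynomially many can be necessary.

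### 2.2 Capacity allocation markets

In Kelly's model [12], the network knows its capacities and the users know their utilities. Let $z_i$ list the rates of user $i$ on $g$ connections, with a concave Lipschitz utility that need not be separable across them. Theorem 4 applies to every network when $g\le2$. Our lower bounds use a specially constructed polytope, and we do not claim them for network polytopes.

## 3 An Algorithm for Two Variables

Let $g=2$, $\Omega=[-1,1]^2$ and $0<\epsilon\le1$. For prices $s=(s_1,\dots,s_p)\in(\mathbb R^2)^p$, define

$$
m_i(s_i):=\min_{w\in\Omega}\big(f_i(w)-\langle s_i,w\rangle\big),\qquad
\sigma(s):=\min_{w\in\mathcal Z}\langle s,w\rangle,\qquad
LB(s):=\sigma(s)+\sum_{i=1}^p m_i(s_i).
$$

Then $LB(s)$ is a lower bound on the optimal value. We call $\Gamma(z,s):=F(z)-LB(s)$ the *gap*. The algorithm keeps a point $z\in\mathcal Z$ and prices with $\|s_i\|_1\le1$.

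Let $\eta$ be the largest power of $1/2$ that is at most $\epsilon/(36p)$. Put $\rho_j:=4(2/3)^j$, and let $J$ be the first index with $\rho_J\le\eta$. Block $i$ answers the question $(z_i,s_i)$ by the following operation, which we denote by FIND-POINTS$(z_i,s_i)$.

1. Take the horizontal and vertical chords of $\Omega$ at distances $\rho_0,\dots,\rho_J$ from $z_i$. On each chord, place $O(1/\eta)$ equally spaced *net points*, at most $\eta$ apart and including both ends.
2. On each chord, let $\mu$ be the least value of $f_i-\langle s_i,\cdot\rangle$ at a net point. For $l=0,\dots,J$, select the first and the last net point at which this function is at most $\mu+\rho_l$. Select $z_i$ as well.
3. Move each selected point to a nearest point $w_{ik}$ of $\Omega\cap\eta\mathbb Z^2$. Report $w_{ik}$ and the value $\bar f_{ik}$ obtained by rounding $f_i(w_{ik})$ up to a multiple of $\eta$.

Geometrically spaced levels are familiar from approximate Pareto sets [17] and from approximate dynamic programming [10]. Here both the distances and the levels are spaced geometrically, relative to the current primal and dual solutions.

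**Observation 1.** FIND-POINTS reports $O(J^2)$ points, using $O(J^3)$ bits. It needs $O(J^3)$ evaluations of $f_i$, because the values along a chord form a convex sequence, so that Step 2 can be done by binary search. Here $J=O(\log(2p/\epsilon))$.

From the replies, the master forms the models

$$
\hat f_i(w):=\min\Big\{\sum_k\lambda_k\bar f_{ik}+\Big\|w-\sum_k\lambda_kw_{ik}\Big\|:\ \lambda\ge0,\ \sum_k\lambda_k=1\Big\}.
$$

Each $\hat f_i$ is convex and 1-Lipschitz. Since $f_i$ has the same two properties, $\hat f_i\ge f_i$ on $\Omega$.

The problem $V:=\min_{w\in\mathcal Z}\sum_i\hat f_i(w_i)$ is an LP. We denote its solution by SOLVE-MASTER. This operation returns a minimizer $z'$ and dual prices $\hat s$ with $\|\hat s_i\|_1\le1$ and

$$
V=\sigma(\hat s)+\sum_i\hat m_i,\qquad \hat m_i:=\min_k\big(\bar f_{ik}-\langle\hat s_i,w_{ik}\rangle\big).\tag{2}
$$

Because $\|\hat s_i\|_1\le1$, we have $\hat m_i\le\hat f_i(w)-\langle\hat s_i,w\rangle$ for every $w$.

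The next two propositions compare the *reduced costs*

$$
r_i:=f_i-\langle s_i,\cdot\rangle-m_i(s_i),\qquad \hat r_i:=\hat f_i-\langle s_i,\cdot\rangle-m_i(s_i).
$$

Both are convex and 2-Lipschitz, and $0\le r_i\le4$ on $\Omega$.

**Proposition 2.** *For every $w\in\Omega$,*

$$
\hat r_i\big(\tfrac23w+\tfrac13z_i\big)\le r_i(w)+\tfrac12r_i(z_i)+9\eta .
$$

*Proof.* Drop the index $i$ and translate so that $z_i=0$. Define $\tilde r$ like $\hat r$, but from the selected points before Step 3 and their exact values. Step 3 moves each point by at most $\eta$ and raises its value by at most $2\eta$, so $\hat r\le\tilde r+3\eta$. Also, $\tilde r\le r$ at every selected point.

Fix a chord, and let $\mu'\ge0$ be the least value of $r$ at its net points. For a net point $u$, let $l\le J$ be the largest index with $r(u)\le\mu'+\rho_l$. It exists because $\rho_0=4$. The point $u$ lies between the two points selected for level $l$, so $\tilde r(u)\le\mu'+\rho_l$.

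If $l<J$, then $\rho_l<\frac32(r(u)-\mu')$. If $l=J$, then $\rho_l\le\eta$. In both cases $\tilde r(u)\le\frac32r(u)+\eta$. The Lipschitz bounds now give

$$
\tilde r\le\tfrac32r+6\eta\quad\text{on the whole chord.}\tag{3}
$$

If $\|w\|\le\eta$, then $\tilde r(\frac23w)\le r(0)+2\eta\le r(w)+4\eta$, and the claim follows.

Otherwise, there is a $j\le J$ with $\tau:=\rho_j/\|w\|\in[\frac23,1]$. The point $\tau w$ lies on one of the chords. Put $\beta:=2/(3\tau)\le1$. We use the convexity of $\tilde r$, then (3) and $r(0)\ge0$, and then the convexity of $r$:

$$
\begin{aligned}
\tilde r(\tfrac23w)&\le\beta\,\tilde r(\tau w)+(1-\beta)r(0)\\
&\le\tfrac32\big[\beta\,r(\tau w)+(1-\beta)r(0)\big]+6\eta\\
&\le\tfrac32\big[\tfrac23r(w)+\tfrac13r(0)\big]+6\eta .
\end{aligned}
$$

Adding $3\eta$ completes the proof. ∎

**Proposition 3.** *Let $s':=\frac13s+\frac23\hat s$. Then $\Gamma(z',s')\le\frac12\Gamma(z,s)+9p\eta$.*

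*Proof.* Translate so that $z=0$, which does not change $LB$. Put $r_0(w):=\langle s,w\rangle-\sigma(s)$, which is nonnegative on $\mathcal Z$. The numbers $\gamma_i:=r_i(0)$, for $0\le i\le p$, are nonnegative and sum to $\Gamma(z,s)$.

Let $t:=\hat s-s$, $a_0:=\sigma(\hat s)-\sigma(s)$ and $a_i:=\hat m_i-m_i(s_i)$. By (2),

$$
\sum_{i=0}^pa_i=V-LB(s).
$$

For $i\ge1$, we have $\hat r_i-\langle t_i,\cdot\rangle\ge a_i$ everywhere. For every $w$ in the domain of $f_i$, Proposition 2 therefore gives

$$
r_i(w)-\tfrac23\langle t_i,w\rangle\ \ge\ \hat r_i(\tfrac23w)-\langle t_i,\tfrac23w\rangle-\tfrac12\gamma_i-9\eta\ \ge\ a_i-\tfrac12\gamma_i-9\eta .
$$

The minimum of the left side over $w$ is $m_i(s_i')-m_i(s_i)$.

For the remaining term, note that $a_0=\min_{\mathcal Z}(r_0+\langle t,\cdot\rangle)\le\gamma_0$, because $0\in\mathcal Z$. Since $r_0\ge0$ on $\mathcal Z$,

$$
\sigma(s')-\sigma(s)=\min_{\mathcal Z}\big(r_0+\tfrac23\langle t,\cdot\rangle\big)\ge\tfrac23a_0\ge a_0-\tfrac12\gamma_0 .
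$$

Summing these inequalities gives $LB(s')\ge V-\frac12\Gamma(z,s)-9p\eta$. Finally, $F(z')\le V$ because $\hat f_i\ge f_i$. ∎

The averaging of prices in Proposition 3 is the smoothing step used in column generation by Wentges [21]. The complete method is as follows.

**Algorithm 1**

> $z\leftarrow$ any point of $\mathcal Z$; $\ s\leftarrow0$
> **repeat** $\lceil\log_2(4p/\epsilon)\rceil$ **times**
> &emsp; every block $i$ reports FIND-POINTS$(z_i,s_i)$
> &emsp; $(z,\hat s)\leftarrow$ SOLVE-MASTER
> &emsp; $s\leftarrow\frac13s+\frac23\hat s$
> **return** $z$

**Theorem 4.** *For $g\le2$, Algorithm 1 returns an $\epsilon$-optimal point of (1) after $\lceil\log_2(4p/\epsilon)\rceil$ rounds. Each round solves one LP, which adds $O(\log^2(2p/\epsilon))$ variables and $O(1)$ rows per block to the description of $\mathcal Z$. In each round, each block makes $O(\log^3(2p/\epsilon))$ function evaluations and sends $O(\log^3(2p/\epsilon))$ bits.*

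*Proof.* The case $g=1$ reduces to $g=2$ by adding a dummy variable. The bound $\|s_i\|_1\le1$ is preserved by averaging. The initial gap is $\sum_i(f_i(z_i)-\min f_i)\le2p$. By Proposition 3, the gap after $k$ rounds is at most $2^{1-k}p+18p\eta$. For $k=\lceil\log_2(4p/\epsilon)\rceil$, each of these two terms is at most $\epsilon/2$. The counts follow from Observation 1. ∎

We add two comments.

- No column is kept from one round to the next, and neither smoothness nor strong convexity is needed.
- The assumption $g=2$ enters only in (3). A slice of $\Omega$ is a segment, so each sublevel set on it is described by two points. For $g=3$, the sublevel sets on a slice are arbitrary planar convex sets. The next section shows that no method avoids this difficulty.

## 4 A Lower Bound for Three or More Variables

We hide a path in a layered graph, so that each step can be read only once the previous step is known. This is the pointer-chasing problem of communication complexity [16].

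The difficulty is to make a convex program follow the path. A function of few variables can store a long table, but a small amount of flow at a wrong table entry lets a much larger amount misreport the right entry. Errors would then grow exponentially along the path. We prevent this by storing each pointer bit as a majority over many blocks, arranged so that any wrong node shares only a few of these blocks.

### 4.1 The construction

Fix $g\ge3$, positive integers $T,h,\lambda$ and an odd prime $q$. Put $W:=2^h$ and $R:=\lceil W/q\rceil$, and assume that

$$
R\le q^\lambda,\qquad Thq^2\le p,\qquad p>1024.\tag{4}
$$

**Curves.** The *nodes* are the $W$ vectors in $\{-1,1\}^h$. Give them distinct labels $(a(v),a'(v))\in\{1,\dots,R\}\times\mathbb F_q$. Choose distinct polynomials $P_1,\dots,P_R$ over $\mathbb F_q$ of degree at most $\lambda$ and with constant term zero. The *curve* of $v$ is

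$$
\{(\xi,\ P_{a(v)}(\xi)+a'(v)):\ \xi\in\mathbb F_q\}.
$$

This is the usual Reed–Solomon design. The curves of two distinct nodes share at most $\lambda$ points, and they are disjoint if the nodes have the same label $a$.

**Table entries.** Let $L:=\lceil R^{1/(g-2)}\rceil$ and $\alpha:=4gL^2$. Fix an injection $\iota$ of $\{1,\dots,R\}$ into $\{0,\dots,L-1\}^{g-2}$. For a node $v$ and a sign $b$, let $\omega:=2\iota(a(v))+\frac{1+b}2e_1$, where $e_1$ is the first unit vector. Define a vector and a linear form on $\mathbb R\times\mathbb R^{g-2}\times\mathbb R$ by

$$
k(v,b):=\frac1\alpha\big(1,\ \omega,\ \|\omega\|_2^2\big),\qquad
\ell_{v,b}(u,u',u''):=\alpha\big[(1-\|\omega\|_2^2)u+2\langle\omega,u'\rangle-u''\big].
$$

Then $k(v,b)\in[0,1]^g$. The absolute values of the coefficients of $\ell_{v,b}$ sum to at most $\alpha(2+3\alpha)\le4\alpha^2$. If $\omega'$ belongs to $(v',b')$, then $\ell_{v,b}(k(v',b'))=1-\|\omega-\omega'\|_2^2$. Hence

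$$
\ell_{v,b}(k(v,b))=1,\qquad \ell_{v,b}(k(v,-b))=0,\qquad -\alpha\le\ell_{v,b}(k(v',b'))\le0\ \text{ if }a(v')\ne a(v).\tag{5}
$$

**The public polytope.** One unit of flow starts at a fixed node $v_1$ in layer 1 and travels to layer $T+1$. The variable $x_{t,v,w}\ge0$ is the flow from node $v$ in layer $t$ to node $w$ in layer $t+1$. Flow is conserved, and $N_{t,v}$ denotes the flow through $v$ in layer $t$. For $j\le h$ and $\xi\in\mathbb F_q$, there are further variables with

$$
0\le c_{t,v,w,j,\xi}\le x_{t,v,w},\qquad \sum_{\xi}c_{t,v,w,j,\xi}\ge\frac q2\,x_{t,v,w}.\tag{6}
$$

Informally, flow that moves from $v$ to $w$ must claim that at least half of $q$ hidden signs equal $w_j$.

There is a block $i=(t,j,\xi,\zeta)$ for each $t\le T$, $j\le h$ and $(\xi,\zeta)\in\mathbb F_q^2$. Write $v\sim i$ if the curve of $v$ contains $(\xi,\zeta)$, and put

$$
z_i:=\sum_{v\sim i}\sum_w\Big[c_{t,v,w,j,\xi}\;k(v,w_j)+(x_{t,v,w}-c_{t,v,w,j,\xi})\;k(v,-w_j)\Big].
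$$

The coefficients are nonnegative and sum to at most one, so $z_i\in[0,1]^g$. The remaining $p-Thq^2$ blocks have $z_i=0$. This defines $\mathcal Z$ by $O(TW^2hq)$ variables and constraints.

**The private functions.** The hidden data are signs $b_{t,j,v,\xi}\in\{-1,1\}$. Block $i=(t,j,\xi,\zeta)$ holds the signs $b_{t,j,v,\xi}$ with $v\sim i$, so every sign is held by exactly one block. Put

$$
\varphi_i(z_i):=\max\Big\{0,\ \max_{v\sim i}\ \ell_{v,\,-b_{t,j,v,\xi}}(z_i)\Big\},\qquad \psi_i:=\frac{\varphi_i}{4\alpha^2},
$$

with $\varphi_i=0$ for the remaining blocks. Each $\psi_i$ is convex and 1-Lipschitz, with values in $[0,1]$ on $[-1,1]^g$. We use either of two objectives:

$$
f_i=\psi_i\ \text{ for all }i,\qquad\text{or}\qquad f_i=-\log(2-\psi_i)\ \text{ for all }i.\tag{7}
$$

The second choice is a PMP-A with utilities $u_i=2-\psi_i\in[1,2]$.

**The hidden path.** Let $S_{t,j,v}:=\sum_\xi b_{t,j,v,\xi}$, which is odd. Let $\pi_t(v)$ be the node whose $j$th coordinate is the sign of $S_{t,j,v}$, and put $v_{t+1}:=\pi_t(v_t)$. Finally, define

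$$
K:=2\alpha\lambda\sum_{t=1}^T\sum_{j=1}^h\frac1{|S_{t,j,v_t}|}.
$$

### 4.2 Good solutions reveal the path

**Proposition 5.** *Suppose that $K\le1$. For either objective in (7), every $(x,c)$ that represents a $(1/p)$-optimal point has $N_{T+1,v_{T+1}}>1/2$.*

*Proof.* First send the whole flow along the hidden path. On its arcs, set $c=1$ where $b_{t,j,v_t,\xi}$ equals the $j$th coordinate of $v_{t+1}$, and $c=0$ elsewhere. Then (6) holds, and every $z_i$ is either $0$ or $k(v_t,b_{t,j,v_t,\xi})$. By (5), all $\varphi_i$ vanish, so this solution is optimal.

Since $-\log(1-\psi/2)\ge\psi/2$, a $(1/p)$-optimal point has $\sum_i\psi_i\le2/p$ for either objective. Thus

$$
\Phi:=\sum_i\varphi_i(z_i)\le8\alpha^2/p .
$$

For such a point, let $\mu_t:=1-N_{t,v_t}$ be the flow off the path in layer $t$. Fix $t$ and $j$, and write $S=S_{t,j,v_t}$ and $b_\xi=b_{t,j,v_t,\xi}$. Let $\delta_{t,j}$ be the sum of $x_{t,v_t,w}$ over the nodes $w$ for which $w_j$ is not the sign of $S$.

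For each such $w$, only $(q-|S|)/2$ indices have $b_\xi=w_j$. So (6) gives

$$
\sum_{\xi:\ b_\xi=-w_j}c_{t,v_t,w,j,\xi}\ \ge\ \frac{|S|}2\,x_{t,v_t,w}.
$$

Each term on the left is a coefficient of $k(v_t,-b_\xi)$.

Now sum the inequalities $\varphi_i(z_i)\ge\ell_{v_t,-b_\xi}(z_i)$ over the $q$ blocks $(t,j,\xi,\zeta)$ on the curve of $v_t$. Every other node occurs in at most $\lambda$ of these blocks. By (5),

$$
\Phi\ \ge\ \frac{|S|}2\,\delta_{t,j}-\alpha\lambda\mu_t .
$$

Flow that leaves the path at step $t$ is wrong in some coordinate, so $\mu_{t+1}\le\mu_t+\sum_j\delta_{t,j}$. It follows that

$$
\Phi+\alpha\lambda\mu_{t+1}\ \le\ \Big(1+2\alpha\lambda\sum_j\frac1{|S_{t,j,v_t}|}\Big)\big(\Phi+\alpha\lambda\mu_t\big).
$$

As $\mu_1=0$, we obtain $\alpha\lambda\mu_{T+1}\le(e^K-1)\Phi\le2\Phi$, and hence $\mu_{T+1}\le16\alpha/p$. Finally, $K\le1$ and $|S|\le q$ imply $\alpha\le q\le\sqrt p$. Therefore $\mu_{T+1}\le16/\sqrt p<1/2$. ∎

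### 4.3 Few rounds do not reveal the path

We use two distributions on the hidden data.

- **Independent signs.** All signs $b_{t,j,v,\xi}$ are independent and uniform.
- **Repeated signs.** The nodes $\pi_t(v)$ are independent and uniform, and $b_{t,j,v,\xi}=\pi_t(v)_j$ for every $\xi$.

In both cases, different layers are independent and each $\pi_t(v)$ is uniform.

Fix a deterministic method with $T-1$ rounds and at most $C$ bits. Let $\Pi_r$ be the record of its first $r$ rounds. The lengths of the replies are determined by the earlier rounds, so $\Pi_{T-1}$ takes at most $2^C$ values. We use two standard facts.

**(F1)** The event that $\Pi_r$ takes a given value is an intersection of events, one for each block, stating that the block gives its recorded replies to the recorded history. Hence the layers remain independent given $\Pi_r$. The conditional law of a layer depends only on $\Pi_{r-1}$ and on that layer's replies in round $r$. With independent signs, the individual blocks also remain independent.

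**(F2)** If $Y_1,Y_2,\dots$ are independent and $r_1,r_2,\dots\le T-1$, then the mutual informations, measured in bits, satisfy

$$
\sum_kI(Y_k;\Pi_{r_k})\le\sum_kI(Y_k;\Pi_{T-1})\le H(\Pi_{T-1})\le C .
$$

By Pinsker's inequality, the expected squared total variation distance between the law of $Y_k$ given $\Pi_{r_k}$ and its prior law is at most $\frac12I(Y_k;\Pi_{r_k})$. See [8].

Let $\tau_t(v)$ be the total variation distance between the law of $\pi_t(v)$ given $\Pi_{t-1}$ and the uniform law. Put

$$
\Delta:=\sum_{t=1}^T\frac1W\sum_v\mathbb E\,\tau_t(v).
$$

**Proposition 6.** *Any function of $\Pi_{T-1}$ equals $v_{T+1}$ with probability at most $1/W+\Delta$.*

*Proof.* We follow the round-by-round argument for pointer chasing [16]. Let $t<T$, and condition on $\Pi_{t-1}$ and on the data of layers $1,\dots,t-1$. This fixes $v_t$. By (F1), layers $t$ and $t+1$ are still independent, with the laws that they have given $\Pi_{t-1}$ alone.

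The node $v_{t+1}$ is now a function of layer $t$, and its law is within $\tau_t(v_t)$ of uniform. Again by (F1), the function $\tau_{t+1}(\cdot)$ is now determined by layer $t+1$, and it takes values in $[0,1]$. Consequently,

$$
\mathbb E\,\tau_{t+1}(v_{t+1})\le\mathbb E\,\tau_t(v_t)+\frac1W\sum_v\mathbb E\,\tau_{t+1}(v).
$$

Since $\tau_1=0$, we get $\mathbb E\,\tau_T(v_T)\le\Delta$. Given $\Pi_{T-1}$ and layers $1,\dots,T-1$, the guess is fixed, and it is correct with probability at most $1/W+\tau_T(v_T)$. ∎

**Proposition 7.** *With repeated signs, $K=2\alpha\lambda Th/q$ and $\Delta\le\sqrt{TC/W}$.*

*Proof.* Every $|S_{t,j,v}|$ equals $q$. By (F2), $\sum_{t,v}\mathbb E\,\tau_t(v)^2\le C$. The Cauchy–Schwarz inequality gives the bound on $\Delta$. ∎

For small $g$, repetition stores too little information relative to $\alpha$. This is why we also need independent signs.

**Proposition 8.** *With independent signs,*

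$$
\mathbb E K\le\frac{4\alpha\lambda Th(1+\ln q)}{\sqrt q},\qquad
\Delta\le\sqrt{\frac{8ThC}{Wq}}+\frac{3Th}{\sqrt q}.
$$

*Proof.* The node $v_t$ is independent of layer $t$, so $S_{t,j,v_t}$ is a sum of $q$ independent uniform signs. It takes each odd value with probability at most $q^{-1/2}$. Hence $\mathbb E|S_{t,j,v_t}|^{-1}\le2(1+\ln q)/\sqrt q$, which proves the first bound.

For the second, fix $t,j,v$ and write $b_\xi=b_{t,j,v,\xi}$. Put

$$
\beta_\xi:=\mathbb E[b_\xi\mid\Pi_{t-1}],\qquad M:=\sum_\xi\beta_\xi,\qquad Q=Q_{t,j,v}:=\sum_\xi\beta_\xi^2 .
$$

The signs $b_\xi$ are held by different blocks, so they are independent given $\Pi_{t-1}$. For $\xi\ne\xi'$, it follows that $\mathbb E\,\beta_\xi\beta_{\xi'}=\mathbb E\,b_\xi b_{\xi'}=0$. Thus $\mathbb EM^2=\mathbb EQ$.

The Berry–Esseen theorem [18] applies to independent centered variables $X_\xi$ of total variance $\varsigma^2$. It states that the distribution function of $\sum X_\xi/\varsigma$ is uniformly within $\sum\mathbb E|X_\xi|^3/\varsigma^3$ of the standard normal one. We apply it, given $\Pi_{t-1}$, to $X_\xi=b_\xi-\beta_\xi$. Here $\varsigma^2=q-Q$ and $|X_\xi|\le2$, so the error is at most $2/\varsigma$. If $Q\le q/2$, then

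$$
\Big|\Pr[S_{t,j,v}>0\mid\Pi_{t-1}]-\frac12\Big|\le\frac{|M|}{\sqrt{2\pi}\,\varsigma}+\frac2\varsigma\le\frac{|M|+3}{\sqrt q}.
$$

If $Q>q/2$, the left side is at most $\frac12\le\sqrt{Q/q}$. Its expectation is therefore at most $(2\sqrt{\mathbb EQ}+3)/\sqrt q$.

The $h$ coordinates of $\pi_t(v)$ depend on disjoint sets of blocks, so they too are conditionally independent. Hence

$$
\mathbb E\,\tau_t(v)\le\sum_{j=1}^h\frac{2\sqrt{\mathbb EQ_{t,j,v}}+3}{\sqrt q}.
$$

The conditional law of $b_\xi$ is at distance $|\beta_\xi|/2$ from uniform. So (F2), applied to all the signs, gives $\sum_{t,j,v}\mathbb EQ_{t,j,v}\le2C$. The Cauchy–Schwarz inequality over these $ThW$ terms gives the bound on $\Delta$. ∎

**Theorem 9.** *Fix $g$, and consider either of the following limits on a decomposition method:*

*(a) $g\ge3$, at most $p^{1/40}$ rounds and at most $p^{41/40}$ bits in total;*

*(b) $g\ge22$, at most $p^{1/3-7/g}$ rounds and at most $p^2$ bits in total.*

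*For every large $p$, there is a polytope $\mathcal Z$, with a description as in (1) of size $p^{O(1)}$, that has the following property. For every randomized method that always respects the limits, there is an instance on $\mathcal Z$ on which the method returns a $(1/p)$-optimal point with probability $o(1)$ as $p\to\infty$. The instance can be taken to have piecewise linear $f_i$. It can also be taken to be a PMP-A of size $p^{O(1)}$ with utilities in $[1,2]$.*

*Proof.* Draw the hidden data from one of the two distributions, and fix the method's random choices. From the output, compute a representation $(x,c)$ by a fixed rule, and guess a node of largest flow in layer $T+1$. By Propositions 5 and 6, a method with $T-1$ rounds succeeds with probability at most

$$
\Pr[K>1]+\frac1W+\Delta\ \le\ \mathbb EK+\frac1W+\Delta .
$$

By averaging, the same bound holds for the randomized method on some instance. It remains to choose the parameters.

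(a) It suffices to treat $g=3$, since further variables can be ignored. Put $\nu:=p^{1/40}$, so that $C=\nu^{41}$. Use independent signs with $T=\lfloor\nu\rfloor+1$ and $\lambda=1$. Choose a prime $q\in[\nu^{19},2\nu^{19}]$ and a power of two $W\in[\nu^{23.2},2\nu^{23.2})$.

Then $h=O(\log\nu)$, $R=O(\nu^{4.2})$ and $\alpha=O(\nu^{8.4})$. Also $Thq^2=O(\nu^{39}\log\nu)$, so (4) holds for large $p$. Proposition 8 gives

$$
\mathbb EK=O(\nu^{-0.1}\log^2\nu),\qquad \Delta=O(\nu^{-0.1}\log\nu).
$$

(b) Use repeated signs with $T=\lfloor p^{1/3-7/g}\rfloor+1$ and $\lambda=10$. Choose a prime $q\in[p^{1/3}/2,p^{1/3}]$ and a power of two $W\in[p^3,2p^3)$.

Then $h=O(\log p)$ and $R\le2p^3$, so (4) holds for large $p$ and $\alpha=O(p^{6/(g-2)})$. Proposition 7 gives

$$
K=O\big(p^{6/(g-2)-7/g}\log p\big),\qquad \Delta=O(p^{-1/3}).
$$

The exponent in $K$ is negative because $g>14$.

In both cases all parameters are polynomial in $p$, and so is the size of the instance. ∎

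Many methods receive exact real numbers rather than bits. On our piecewise linear instances this makes little difference. Call each of the following a *standard reply*:

- the value of $f_i$ at a given point, with the gradient of an active linear piece;
- a vertex of the epigraph of $f_i$ that minimizes a given linear function;
- the minimizer of $f_i$ plus a given strictly convex quadratic function.

**Corollary 10.** *Consider a method that learns piecewise linear $f_i$ only through standard replies, given in exact arithmetic, and that finds a $(1/p)$-optimal point with probability at least $1/2$ on every instance. Let $g$ be fixed and $p$ large. If $g\ge3$ and the method uses at most $p^{1.02}$ replies, it needs more than $p^{1/40}$ rounds. If $g\ge22$ and it uses at most $p^{1.9}$ replies, it needs more than $p^{1/3-7/g}$ rounds.*

*Proof.* Each $\psi_i$ is a maximum of linear forms taken from a public list of size $p^{O(1)}$. A reply of the first kind is determined by the question and one of these forms. A vertex is determined by $g+1$ tight constraints, each a form or a side of the cube.

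For the third kind, apply Carathéodory's theorem to the subgradient in the optimality condition. The minimizer does not change when $\psi_i$ is replaced by the maximum of at most $g+1$ active forms.

Each reply can therefore be transmitted with $O(\log p)$ bits, and Theorem 9 applies. ∎

## 5 Applications in Other Fields

### 5.1 Stochastic programming

Consider a bounded two-stage LP with $p$ scenarios and Lipschitz recourse costs. Suppose that each scenario depends on the first-stage decision through $g$ linear forms, which may differ between scenarios. After scaling, this is an instance of (1).

For $g\le2$, Algorithm 1 solves it with logarithmically many master LPs and a nearly linear number of scenario LPs. For large fixed $g$, Corollary 10 shows that a scheme adding one cut or column per scenario in each iteration can need nearly $p^{1/3}$ iterations. This holds however the master is stabilized.

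### 5.2 Geometry and fitting

Theorem 4 applies to sums of arbitrary planar norms over a polytope. Such sums occur in multifacility location and in fitting with complex residuals. It also applies to two-commodity flows in which the cost of an arc is any convex Lipschitz function of its two flows. Only function values are needed, and the original constraint matrix is retained in every LP.

## 6 Conclusion

For sums of convex Lipschitz terms over a known polytope, the number of variables per term decides whether a short sequence of master problems can suffice. With two variables, logarithmically many LPs and nearly linear communication are enough. With three, nearly linear communication forces polynomially many rounds at accuracy $1/p$, even for a PMP-A.

We have not determined the exact exponents. The value $1/40$ is not optimized. For large $g$, our exponent approaches $1/3$, while path following gives $1/2$ with real-valued replies. The practical performance of Algorithm 1 has not been tested.
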